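# Minimizing Running Costs in Consumption Games without a Fuel Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brázdil, Klaška, Kučera and Novotný showed how to minimize, in polynomial time, the long-run average consumption of a fully controllable system with a finite battery. We ask whether an optimal controller has to know the battery level once some moves are made by an adversarial environment. For one battery, a Büchi objective, and the worst-case average of the consumption itself, the answer is no. Besides the current state, the controller needs to notice only the passing of time, the reloads, and the visits to accepting states. Moreover, even for a capacity given in binary, an optimal controller can be implemented by Boolean circuits of polynomial size, with three unbounded counters added when infinite memory is unavoidable. The optimal value and the controller are computable in polynomial space. This bound is tight: the value problem is PSPACE-complete already when the environment owns a single state with two successors.

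## 1 Introduction

A *consumption system* [5] models a device that runs on a battery of capacity $\mathit{cap}$. It is a finite graph whose transitions consume energy and whose *reload states* refill the battery. A controller must never exhaust the battery, must visit accepting states infinitely often, and should keep the long-run average consumption per transition as low as possible. Brázdil, Klaška, Kučera and Novotný [5] solved this problem in polynomial time, with all numbers in binary. Their optimal controllers count iterations of cycles and never consult the battery.

In a fully controllable system this is no surprise, because the whole run is known in advance. Suppose, however, that some states belong to an adversarial environment. The same state can then be reached at the same time with very different amounts of energy, and the controller must still decide how long to stay in a cheap mode before it heads for a reload. *Does an optimal controller need a fuel gauge?*

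The standard solution has one built in. It unfolds the game by the battery level and solves an exponentially large mean-payoff Büchi game. This takes exponential time and produces an exponentially large table of moves.

**The main results** concern games with one battery and a Büchi objective, in which the controller minimizes the worst-case mean consumption.

**(A)** There is always an optimal controller that is *gauge-free*: its memory does not record which non-reload states were visited, except for whether they were accepting. If all states are accepting, its move depends only on the current state, the last reload state, and the time since that reload.

**(B)** Such a controller can be implemented by circuits of polynomial size, so it spends polynomial time on each step. If no finite-memory controller is optimal, it needs three unbounded counters in addition. In polynomial space we can compute the value, decide which case holds, and construct the controller.

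**(C)** Comparing the value with a threshold is PSPACE-complete, and so is deciding whether finite memory suffices. Hardness holds with *one* environment state that has *two* successors, whereas with no environment state both problems are in P [5]. Further, the counting controllers of [5] can require superpolynomial size in games.

So optimal controllers are hard to find, but small and cheap to run.

The reason behind (A) is as follows. To achieve mean cost $\lambda$, a controller must watch the remaining energy and also its credit, which is $\lambda$ times the elapsed time minus the cost paid. Both drop by the cost of each transition. Between reloads, their difference therefore changes by exactly $\lambda$ per step, whatever the environment does. At a given time since the last reload, the two constraints collapse into one bound on the cost. These bounds form an exponentially long sequence of short vectors, which is computed backwards. For (B), we replay it forwards in real time.

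**Previous and related work.** Consumption games were introduced in [4], with several resources and no mean-payoff objective. Consumption Markov decision processes with qualitative objectives are solved in polynomial time in [2], by strategies that branch on the battery level. To our knowledge, the best previous bound for our problem is the exponential time obtained by applying an algorithm for mean-payoff parity games [8,9] to the unfolding. Recent progress on explicit games [19] does not change this, since the unfolding itself is exponential.

Nearby games with a binary capacity are EXPTIME-complete. Examples are energy games with lower and upper bounds [3] and recharge games with a bound on the average battery *level* [18]. Our problem also becomes EXPTIME-hard, and (A) fails, if the averaged payoff is unrelated to the consumption (Appendix A). Energy mean-payoff games [6] have an unbounded store. Backward induction over a binary horizon is EXPTIME-complete for Markov decision processes [1].

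We borrow several tools. Alternating a mean-payoff strategy with an attractor strategy comes from [9]. Good-for-energy strategies, and their encoding by perturbed weights, come from [7]. The replay of a sequence in reverse is a variant of checkpointing [13] and hash chain traversal [10]. The lower bound starts from the simulation behind the PSPACE-hardness of unary alternating automata [14,15]. It then packs many sets of numbers into the residue classes of one set, an idea used in [16] for conjunctive grammars.

## 2 Preliminaries

We write $\mathbb N$ for the positive integers. All numbers are encoded in binary, and "polynomial" refers to the encoding size of the game and the capacity.

**Definition 1.** A *consumption game* is a tuple $\mathcal G=(S,S_E,\to,c,R,F)$. Here $S$ is a finite set of states, $\to$ is a total transition relation, and $c$ assigns a non-negative integer *cost* to each transition. The sets $S_E,R,F\subseteq S$ contain the *environment*, *reload* and *accepting* states.

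The consumption systems of [5] are the games with $S_E=\emptyset$. A property given by a deterministic Büchi automaton is incorporated by the usual product.

The cost and the number of transitions of a path $\alpha$ are denoted by $c(\alpha)$ and $\mathit{len}(\alpha)$. A *cycle* is a closed path of positive length, not necessarily simple, and a *run* is an infinite path. Let $\mathit{cap}\in\mathbb N$. A run is *$\mathit{cap}$-bounded* if every finite subpath with no reload state strictly inside it costs at most $\mathit{cap}$. It is *accepting* if it visits $F$ infinitely often. The *value* of a $\mathit{cap}$-bounded accepting run $\varrho$ is $\limsup_n c(\varrho_{\le n})/n$, where $\varrho_{\le n}$ is the prefix of length $n$. All other runs have value $\infty$.

**Definition 2.** A *controller* consists of a set $M$ of memory elements, an initial element, an update function $\sigma_u:S\times M\to M$, and a next function $\sigma_n:S\times M\to S$ that selects successors. On entering a state $v$, including the initial one, the controller changes its memory $z$ to $z'=\sigma_u(v,z)$. If $v\notin S_E$, it then moves to $\sigma_n(v,z')$. Otherwise the environment chooses the successor.

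The value of a controller in a state $s$ is the supremum of the values of the runs that it admits from $s$. The infimum over all controllers is $\mathit{Val}^{\mathit{cap}}(s)$, and a controller attaining it is *optimal*.

A general controller can work out the battery level from the states it has seen. The next definition takes this ability away.

**Definition 3.** A controller is *gauge-free* if $\sigma_u(v,\cdot)=\sigma_u(v',\cdot)$ for all $v,v'\notin R$ that are both accepting or both non-accepting.

A *circuit controller* has a bit vector as its memory, and its two functions are given by Boolean circuits. An *advancing circuit controller* also has three non-negative integer counters. Its circuits see only which counters are zero. An update sets each counter to the old value of some counter, changed by at most one. In both cases, the *size* is the total size of the circuits and the bit vector.

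We use the following known results.

**Fact 4.** *Consider a two-player game on a graph with $N$ vertices and integer edge weights.*

(a) *For a Büchi objective, one memoryless strategy wins from all winning vertices* [12].

(b) *The vertices split into two sets. The controller has a memoryless strategy under which all cycles reachable from the first set have weight at most $0$. The environment has one under which all cycles reachable from the second set have positive weight* [11].

(c) *Let the controller minimize the limsup mean weight, with value $\infty$ for runs that violate a Büchi objective. Then optimal strategies exist, and every finite value is a fraction with denominator at most $N$* [8,9].

## 3 The Results

The first theorem gives the structure of optimal controllers and the upper bounds.

**Theorem 5.** *Let $\mathcal G$ be a consumption game, $\mathit{cap}\in\mathbb N$, and $s$ a state.*

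1. *The value $\mathit{Val}^{\mathit{cap}}(s)$ is computable in polynomial space. Whether some finite-memory controller is optimal for $s$ is decidable in polynomial space.*
2. *If one is, then some gauge-free circuit controller of polynomial size is optimal for $s$. Otherwise, some gauge-free advancing circuit controller of polynomial size is optimal for $s$. Either is computable in polynomial space.*
3. *If $F=S$, the first case of item 2 applies. The moves then depend only on the current state, the last reload state visited, and the number of steps since that visit (or since the start, before the first reload).*

The second theorem shows that a single binary choice of the environment is enough for hardness.

**Theorem 6.** *It is PSPACE-complete to decide whether $\mathit{Val}^{\mathit{cap}}(s)\le\lambda$ for a given rational $\lambda$, and also to decide whether some finite-memory controller is optimal for $s$. Both problems remain hard for games with costs in $\{1,2\}$ and a single environment state, which has two successors. For the first problem one may also require $|R|=1$ and $F=S$.*

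The third theorem explains why we use circuits. A *counting controller* [5] has a finite set of *basic memory elements* and one counter, which an update may keep, decrement, or reset to a constant. Its functions see only the current state, the basic memory element, and whether the counter is zero.

**Theorem 7.** *For infinitely many $n$ there is a game with $n$ states, one environment state, costs in $\{1,2\}$, $F=S$, and a capacity of $O(n)$ bits, in which every counting controller optimal for the initial state has $2^{\Omega(\sqrt{n\log n})}$ basic memory elements.*

Two auxiliary lemmas are proved in the Technical Appendix.

### 3.1 A Proof of Theorem 5

Fix $\mathcal G$, $\mathit{cap}$ and $s$. We may assume $s\in R$, since otherwise we can start in a fresh accepting reload state with a zero-cost transition to $s$. Put $m=|R|$. The proof has four steps.

1. We describe the task between two reloads by a *contract*. A contract that can be honoured at all can be honoured by a small gauge-free controller.
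2. We show that if value $\lambda$ is achievable, then a short *certificate*, made of $2m$ contracts at most, witnesses this.
3. We assemble a controller from a certificate.
4. We search through all certificates.

We start with step (1). A *segment* is a path of positive length that starts in a reload state and either ends at the next visit to $R$, or is infinite and never returns to $R$. It is *safe* if it costs at most $\mathit{cap}$ and, when infinite, visits $F$ infinitely often. The *flag* $f(\eta)$ of a finite path $\eta$ is $1$ if some state after the first is accepting, and $0$ otherwise. Paths with flag $1$ are *flagged*.

A *contract* with *horizon* $H$ is a function
$$B:R\times\{0,1\}\times\mathbb N\to\{-1,0,\dots,\mathit{cap}\}$$
with $B(t,f,n)=B(t,f,H)$ for all $n\ge H$. A controller *honours* $B$ from $r\in R$ if every segment $\eta$ that it admits from $r$ is safe and, when finite with last state $t$, satisfies
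$$c(\eta)\le B(t,f(\eta),\mathit{len}(\eta)).$$

**Lemma 8.** *Let $r\in R$, and let $B$ be a contract whose horizon $H$ has polynomially many bits and whose values are computable in polynomial time.*

(a) *Whether $B$ can be honoured from $r$ is decidable in polynomial space.*

(b) *If it can, then it is honoured by a gauge-free circuit controller $\kappa[r,B]$ of polynomial size, computable in polynomial space. Its memory consists of the current flag and a* clock, *whose content depends only on the number of steps made.*

(c) *Suppose further that $H>2|S|(\mathit{cap}+1)$, and that $B(t,f,n)=B(t,f,1)\le B(t,f,H)$ for all $t,f$ and $n<H$. If the clock of $\kappa[r,B]$ is halted during the first $k$ steps, the resulting controller honours $B_k(t,f,n)=B(t,f,\max\{1,n-k\})$.*

The proof is in Section 3.2.

For step (2), consider the *unfolding* of $\mathcal G$. Its vertices are the pairs $(v,e)$, where $0\le e\le\mathit{cap}$ is the cost paid since the last reload, and $e=0$ for $v\in R$. A transition that would exceed the capacity leads to a non-accepting sink. There are at most $N=|S|(\mathit{cap}+1)+1$ vertices. Controllers translate between the game and its unfolding, preserving values and finiteness of memory. By Fact 4(c), an optimal controller exists, and a finite value has the form
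$$\lambda=p/q,\qquad 1\le q\le N,\quad 0\le p\le q\cdot\mathit{cap}.\tag{1}$$

Fix any $\lambda=p/q$ of this form, and put
$$D=q\cdot\mathit{cap},\qquad P=m^3(D+1),\qquad J=D+P+2|S|(\mathit{cap}+1)+1.$$
Define the *weight* of a finite path $\alpha$ and the *perturbed weight* of a finite segment $\eta$ by
$$w(\alpha)=q\,c(\alpha)-p\,\mathit{len}(\alpha),\qquad w'(\eta)=m^2w(\eta)+1-m\,f(\eta).$$
Every finite prefix of a safe segment has weight at most $D$. For a finite safe segment $\eta$, the choice of $J$ gives
$$p>0\ \text{ and }\ \mathit{len}(\eta)\ge J\quad\Longrightarrow\quad w(\eta)\le-P\ \text{ and }\ w'(\eta)\le -P.\tag{2}$$

A *chain* is a finite, possibly empty, sequence of consecutive finite segments. Both $w$ and $w'$ extend to chains by summation. A *short loop* is a non-empty closed chain of at most $m$ segments. By repeatedly deleting short loops, any chain is reduced to fewer than $m$ segments.

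Let $s\in W\subseteq R$, $b:W\to\{0,\dots,P\}$ and $\mathit{rank}:W\to\{1,\dots,m\}$. For $r\in W$ we define three contracts. Each requires a finite segment $\eta$ to end in some $t\in W$, and adds one condition:

- $\mathrm{Visit}(r)$: $f(\eta)=1$ or $\mathit{rank}(t)<\mathit{rank}(r)$.
- $\mathrm{Save}(r)$: $w(\eta)\le b(r)-b(t)$ or $\mathit{len}(\eta)\ge J$.
- $\mathrm{Earn}(r)$: $w'(\eta)\le b(r)-b(t)$.

Once the last state, the flag and the length are fixed, each condition is an upper bound on $c(\eta)$. We round it down and clip it to $\{-1,\dots,\mathit{cap}\}$. All three contracts have horizon $J$; for $\mathrm{Earn}(r)$ with $p>0$ this follows from (2).

The triple $(W,b,\mathit{rank})$ is a *certificate* for $\lambda$ if $\mathrm{Visit}(r)$ and $\mathrm{Save}(r)$ can each be honoured from $r$, for every $r\in W$. It is a *finite-memory certificate* if the same holds for $\mathrm{Visit}(r)$ and $\mathrm{Earn}(r)$.

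The following lemma adapts arguments of [7,9] and is proved in Appendix B.

**Lemma 9.** *Let $Z$ be the set of vertices of the unfolding in which some controller has value at most $\lambda$. There are memoryless strategies $\beta$ and $\tau$ that keep the play in $Z$, such that every $\beta$-cycle in $Z$ visits $F$ and every $\tau$-cycle in $Z$ has weight at most $0$.*

*The same holds if $Z$ is defined by finite-memory controllers. In that case $\tau$ can be chosen so that its cycles of weight $0$ visit $F$.*

**Lemma 10.** *If some controller has value at most $\lambda$ in $s$, then there is a certificate for $\lambda$. If some finite-memory controller does, then there is a finite-memory certificate for $\lambda$.*

*Proof.* Take $Z,\beta,\tau$ from the appropriate case of Lemma 9, and let $W=\{r\in R:(r,0)\in Z\}$. Segments played by $\beta$ from $W$ are safe, and the finite ones end in $W$. The relation "some unflagged $\beta$-segment leads from $r$ to $t$" is acyclic, because every $\beta$-cycle visits $F$. Choose $\mathit{rank}$ to decrease along this relation. Then $\beta$ honours $\mathrm{Visit}(r)$.

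For the first claim, let $b(r)$ be the maximal weight of a chain of $\tau$-segments starting in $r$. Deleting a short loop does not decrease the weight. Hence the maximum exists and $0\le b(r)\le mD\le P$. Every finite $\tau$-segment $\eta$ from $r$ to $t$ satisfies $w(\eta)+b(t)\le b(r)$. So $\mathrm{Save}(r)$ is honoured by playing $\tau$ for $J$ steps and $\beta$ afterwards.

For the second claim, consider a short loop of $\tau$-segments. If its weight is negative, its perturbed weight is at most $-m^2+m\le0$. If its weight is zero, one of its segments is flagged, and its perturbed weight is at most $m-m=0$. So we can define $b$ as before, with $w'$ in place of $w$. We get $0\le b(r)\le m(m^2D+1)\le P$, and $w'(\eta)\le b(r)-b(t)$ for all finite $\tau$-segments.

If $p>0$, playing $\tau$ for $J$ steps and then $\beta$ honours $\mathrm{Earn}(r)$, by (2). If $p=0$, no cycle has negative weight, so every $\tau$-cycle visits $F$. Then $\tau$ itself honours $\mathrm{Earn}(r)$. ∎

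The next lemma is step (3).

**Lemma 11.** *A finite-memory certificate for $\lambda$ yields a gauge-free circuit controller with value at most $\lambda$ in $s$. A certificate for $\lambda$ yields a gauge-free advancing circuit controller with value at most $\lambda$ in $s$. Both have polynomial size and are computable in polynomial space.*

*Proof.* At each reload state $r$, the controller selects a contract $B$ and runs $\kappa[r,B]$ until the next reload. All segments are therefore safe, and the finite ones end in $W$. A run with an infinite segment is $\mathit{cap}$-bounded and accepting and has finite total cost, so its value is $0$. For the other runs, it suffices to show that infinitely many segments are flagged and that $\limsup_n w(\varrho_{\le n})/n\le0$.

A *visit phase* uses the Visit contracts until a flagged segment is completed. By the ranks, it has at most $m$ segments, so its weight is at most $mD$.

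*Finite-memory certificate.* Put $Q=P+2m^3D$. The controller plays in rounds. A round uses the Earn contracts until $Q$ consecutive segments have been unflagged, and then ends with a visit phase. A round may last forever. In either case, infinitely many segments are flagged.

A short loop of Earn segments has perturbed weight at most $0$, since the values of $b$ cancel. Its weight $w$ thus satisfies $m^2w\le m(m-1)$, and $w\le 0$ because $w$ is an integer. Consequently, every chain of Earn segments has weight at most $mD$. A chain of $Q$ unflagged Earn segments satisfies $m^2w+Q\le P$, that is, $w\le-2mD$.

So a completed round has weight at most $mD-2mD+mD=0$. Any prefix of a round has weight at most $(2m+1)D$. Hence $w(\varrho_{\le n})$ is bounded from above.

*Certificate.* Round $k=1,2,\dots$ consists of $k$ Save segments followed by a visit phase. If $p=0$, the clock is halted for the first $k$ steps of each of these Save segments. Every finite Save segment $\eta$ of round $k$, leading from $r$ to $t$, then satisfies
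$$w(\eta)\le b(r)-b(t)\quad\text{or}\quad \mathit{len}(\eta)\ge k.$$
This follows from (2) if $p>0$, and from Lemma 8(c) if $p=0$. In both cases,
$$w(\eta)\le b(r)-b(t)+(D+P)\,\mathit{len}(\eta)/k.$$
So a prefix of round $k$ of length $\ell$ has weight at most $(D+P)\ell/k+P+(m+1)D$.

Every round is finite and contains a flagged segment. Round $k$ has length at least $k$, so $\varrho_{\le n}$ meets $O(\sqrt n)$ rounds. For any fixed $k_0$, the rounds before $k_0$ contribute a constant. Hence $\limsup_n w(\varrho_{\le n})/n\le(D+P)/k_0$ for every $k_0$.

*Size.* Each controller combines at most $2m$ controllers from Lemma 8. The first also counts up to $Q$ in binary. The second keeps in its three counters the round number, the number of remaining Save segments, and the remaining halting time. This bookkeeping depends only on time, flags and reload states, so both controllers are gauge-free. ∎

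It remains to perform step (4). Enumerate all fractions (1) and all triples $(W,b,\mathit{rank})$, and test the contracts by Lemma 8(a). This takes polynomial space. By Lemmas 10 and 11, $\mathit{Val}^{\mathit{cap}}(s)$ is the least $\lambda$ that has a certificate. If there is none, the value is $\infty$ and any memoryless controller is optimal. For a finite value, the same lemmas show that finite memory suffices exactly when the value has a finite-memory certificate. Lemma 11 supplies the controllers, which proves items 1 and 2.

Finally, let $F=S$ and let the value be finite. The strategy $\tau$ of Lemma 9 is then optimal and has finite memory, so there is a finite-memory certificate. All finite segments are flagged. The controller of Lemma 11 therefore runs $\kappa[r,\mathrm{Earn}(r)]$ after every visit to $r$, which proves item 3. ∎

### 3.2 A Proof of Lemma 8

A *position* is a pair $y=(v,f)$ of a state and a flag. It is *terminal* if $v\in R$. A transition from $v$ to $v'$ of cost $a$ induces a transition $(v,f)\xrightarrow{a}(v',f')$, where $f'=1$ iff $f=1$ or $v'\in F$.

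**Budgets.** Let $n\ge1$. For a terminal position, put $x_n(t,f)=B(t,f,n)$. For a non-terminal position $y$, imagine a partial segment that has reached $y$ after $n$ steps at cost $e$. Let $x_n(y)$ be the greatest $e\in\{0,\dots,\mathit{cap}\}$ for which the controller can still honour the contract, or $-1$ if there is none.

A lower cost never hurts. Hence, for non-terminal $y$,
$$x_n(y)=\max\Big\{-1,\ \operatorname*{opt}_{y\xrightarrow{a}y'}\big(x_{n+1}(y')-a\big)\Big\},\tag{3}$$
where $\operatorname{opt}$ is $\min$ in environment states and $\max$ elsewhere. Likewise, $B$ can be honoured from $r$ iff
$$\operatorname*{opt}_{(r,0)\xrightarrow{a}y'}\big(x_1(y')-a\big)\ge0.\tag{4}$$
Each vector $x_n$ has polynomially many bits and is computable in polynomial time from $n$ and $x_{n+1}$. Also, $x_n=x_H$ for all $n\ge H$.

**The vector $x_H$.** Let $x$ map positions to $\{-1,\dots,\mathit{cap}\}$ and agree with $B(\cdot,\cdot,H)$ on terminal positions. Let $\zeta$ be a memoryless strategy on positions. Consider the transitions consistent with $\zeta$ that leave non-terminal positions $y$ with $x(y)\ge0$. We call $(x,\zeta)$ *closed* if

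- each of these transitions $y\xrightarrow{a}y'$ satisfies $x(y)+a\le x(y')$, and
- every cycle formed by these transitions visits $F$.

This can be checked in polynomial time. If $(x,\zeta)$ is closed and the cost so far is at most $x$ of the current position, then $\zeta$ preserves this bound. From time $H$ on, it therefore honours the contract. Thus $x\le x_H$.

We claim that $(x_H,\zeta)$ is closed for some $\zeta$. Consider only positions with $x_H(y)\ge0$, and call a transition $y\xrightarrow{a}y'$ from a non-terminal position *allowed* if $x_H(y)+a\le x_H(y')$. By (3), all transitions of the environment are allowed. We show that, using only allowed transitions, the controller can force either a terminal position or infinitely many visits to $F$.

In position $y$, the controller pretends that the cost so far is $x_H(y)$, and follows a strategy that honours the contract from there. After a step $y\xrightarrow{a}y'$, the pretended cost $x_H(y)+a$ is at most $x_H(y')$, so the step was allowed. If the inequality is strict, the controller raises the pretended cost to $x_H(y')$ and starts afresh. The pretended cost never decreases and never exceeds $\mathit{cap}$. So there are finitely many restarts, and the last strategy achieves the goal.

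By Fact 4(a), with terminal positions turned into accepting sinks, a memoryless strategy $\zeta$ achieves the same goal from all these positions. Then $(x_H,\zeta)$ is closed.

Hence $x_H$ is the greatest vector that occurs in a closed pair. We find it, together with $\zeta$, by enumeration in polynomial space. We then apply (3) down to $x_1$, reusing space, and test (4). This proves (a).

**The controller.** Assume (4). After $n<H$ steps, including $n=0$, the controller takes a transition $y\xrightarrow{a}y'$ that maximizes $x_{n+1}(y')-a$. From time $H$ on, it plays $\zeta$. The cost paid so far plays no role in this rule.

By (4), (3) and closedness, the cost after $n\ge1$ steps is at most $x_n$ of the current position. Infinite segments visit $F$ infinitely often by the choice of $\zeta$. So the contract is honoured.

**The clock.** The rule needs $x_1,x_2,\dots$ in this order, but (3) produces them in the opposite order. Let $2^h$ be the least power of two with $2^h\ge H$. The clock stores $x_{2^h}$, the time $n$ in binary (stopping at $H$), and a few *tokens*.

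For $1\le i<2^h$, let $\nu(i)$ be the largest power of two dividing $i$. Token $i$ exists at the times $n$ with $i-3\nu(i)\le n\le i$, and at time $n$ it holds the vector $x_j$ with
$$j=\max\{i,\ 2i-2\nu(i)-n\}.$$
So it is born holding $x_{i+\nu(i)}$ and applies (3) once per step. From time $i-2\nu(i)$ on, it holds $x_i$. This schedule has three properties.

- *Few tokens exist.* An interval $[n,n+3\nu]$ contains at most two odd multiples of $\nu$. So at most $2h$ tokens exist at any time, and they are easily listed from $n$.
- *A new token can be filled by copying.* Let token $i$ be born at time $n=i-3\nu(i)$, and put $i'=i+\nu(i)$. If $i'=2^h$, the vector $x_{i'}$ is stored. Otherwise $\nu(i')\ge2\nu(i)$, so $i'-2\nu(i')\le n\le i'$, and token $i'$ already holds $x_{i'}$.
- *The required vector is present.* At time $n<2^h-1$, token $n+1$ exists and holds $x_{n+1}$.

The tokens that exist at time $0$ are precomputed in polynomial space and form the initial memory. Each step then needs at most $2h$ applications of (3) and some copying. This is a polynomial-time computation on polynomially many bits, so it has circuits of polynomial size. The clock ignores the states visited, which proves (b).

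**Halting the clock.** Under the assumptions of (c), there is a single monotone map $\Phi$ with $x_n=\Phi(x_{n+1})$ for all $n<H$. We have $\Phi(x_H)\le x_H$. Indeed, equality holds on non-terminal positions by (3), and the inequality holds on terminal positions by assumption.

So the iterates $\Phi^j(x_H)$ are non-increasing. They can decrease strictly at most $2|S|(\mathit{cap}+1)\le H-1$ times. Therefore $x_1=\Phi^{H-1}(x_H)$ is a fixed point of $\Phi$.

It follows that the budget vector of $B_k$ at time $n$ is $x_{\max\{1,n-k\}}$. The rule above, applied to these budgets, is exactly $\kappa[r,B]$ with its clock halted for $k$ steps. The test (4) is unchanged. This proves (c). ∎

### 3.3 A Proof of Theorem 6

Membership in PSPACE follows from Theorem 5. For hardness, we first show that the value can test for exact timing.

A *timing game* has a single reload state $r$, and $F=S$. Transitions leaving $r$ cost $2$, and all others cost $1$.

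**Lemma 12.** *Consider a timing game with $\mathit{cap}=L+1$, where $L\ge2$. If the controller can force the first return to $r$ to take exactly $L$ steps, then $\mathit{Val}^{\mathit{cap}}(r)=1+1/L$, and finite memory suffices. Otherwise $\mathit{Val}^{\mathit{cap}}(r)>1+1/L$.*

*Proof.* A segment of length $\ell$ costs $\ell+1$. It is safe iff $\ell\le L$, and then its mean cost is at least $1+1/L$. Repeating a strategy that forces $\ell=L$ attains this bound.

If there is no such strategy, the environment can prevent $\ell=L$, since games of finite duration are determined. It does so after every visit to $r$. Every resulting run has value at least $1+1/(L-1)$. ∎

A *network* has Boolean variables $y_1,\dots,y_g$ with given initial values $y_i(0)$. It also has non-empty sets $U_i,V_i\subseteq\{1,\dots,g\}\setminus\{i\}$ such that $U_i\cap V_{i'}=\emptyset$ for all $i,i'$. It evolves by
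$$y_i(k+1)=\Big(\bigvee_{j\in U_i}y_j(k)\Big)\wedge\Big(\bigvee_{j\in V_i}y_j(k)\Big).$$

**Lemma 13.** *Given a network and a number $T$ in binary, deciding whether $y_1(T)=1$ is PSPACE-hard.*

The proof is a routine simulation and is given in Appendix B. A direct translation into a game would use one environment state for each conjunction. We instead let a single state evaluate all conjunctions, at different times.

Put $K=3g^2+1$ and $a_i=i+Ki^2+K^2i^3$. A sum $a_i+a_j+a_l$, read in base $K$, determines the first three power sums of $i,j,l$. By Newton's identities, it determines the multiset $\{i,j,l\}$. Let $\Lambda=3a_g$, and define
$$E=\{a_i: y_i(0)=1\},\qquad \Delta_U=\{\Lambda+a_i-a_j: 1\le i\le g,\ j\in U_i\}.$$
Define $\Delta_V$ in the same way from the sets $V_i$.

Our timing game has a transition $r\to u$. The state $u$ is the only environment state, and its successors are $u_U$ and $u_V$. We add the following paths, all with fresh inner states:

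- a path of length $d-1$ from $u_U$ to $u$, for each $d\in\Delta_U$;
- a path of length $d-1$ from $u_V$ to $u$, for each $d\in\Delta_V$;
- paths of length $e-1$ from both $u_U$ and $u_V$ to $r$, for each $e\in E$.

All these lengths are at least $2$ and polynomial in $g$. Let $X$ be the set of all $n$ such that, from $u$, the controller can force the first visit to $r$ after exactly $n$ steps. Considering the first move of each player gives
$$X=E\cup\big((X+\Delta_U)\cap(X+\Delta_V)\big).\tag{5}$$

**Lemma 14.** $X=\{k\Lambda+a_i: k\ge 0,\ y_i(k)=1\}$.

*Proof.* All offsets are positive, so (5) has a unique solution among subsets of $\mathbb N$. We check that the set $Y$ on the right-hand side of the lemma is a solution. Its elements with $k=0$ form $E$.

Suppose $y_i(k+1)=1$. Then $y_j(k)=1$ for some $j\in U_i$, and
$$(k+1)\Lambda+a_i=(k\Lambda+a_j)+(\Lambda+a_i-a_j)\in Y+\Delta_U.$$
In the same way, this number lies in $Y+\Delta_V$.

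Conversely, let $n\in(Y+\Delta_U)\cap(Y+\Delta_V)$. Then
$$n=(k+1)\Lambda+a_l+a_i-a_j=(k'+1)\Lambda+a_{l'}+a_{i'}-a_{j'},$$
where $y_l(k)=y_{l'}(k')=1$, $j\in U_i$ and $j'\in V_{i'}$. The sums $a_l+a_i+a_{j'}$ and $a_{l'}+a_{i'}+a_j$ differ by less than $\Lambda$. So $k=k'$, and the two sums are equal. Hence $\{l,i,j'\}=\{l',i',j\}$ as multisets.

Since $j\ne i$ and $j\ne j'$, we get $j=l$. Symmetrically $j'=l'$, and then $i=i'$. Thus $y_i(k+1)=1$ and $n=(k+1)\Lambda+a_i\in Y$. ∎

Put $L=T\Lambda+a_1+1$, $\mathit{cap}=L+1$ and $\lambda=1+1/L$. The numbers $a_i$ are distinct modulo $\Lambda$. So Lemmas 12 and 14 show that $\mathit{Val}^{\mathit{cap}}(r)\le\lambda$ iff $y_1(T)=1$. This proves hardness of the first problem.

For the second problem, add controller states $s,r',v,v'$. Among them, only $r'$ is a reload state and only $v'$ is accepting. The transitions $s\to r$, $s\to r'$, $v\to v$ and $v\to r'$ cost $1$. The transitions $r'\to v$, $r'\to v'$ and $v'\to r'$ cost $2$.

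A safe segment through $v$ has mean cost at least $\lambda$, with equality for length $L$. The segment through $v'$ has mean cost $2$. So $r'$ has value $\lambda$, which is attained by visiting $v'$ more and more rarely. A finite-memory controller produces an ultimately periodic run from $r'$, and its value exceeds $\lambda$.

Therefore $\mathit{Val}^{\mathit{cap}}(s)=\lambda$, and some finite-memory controller is optimal for $s$ iff $y_1(T)=1$. ∎

### 3.4 A Proof of Theorem 7

Let $p$ range over the first $k$ odd primes, and let $\Pi$ be their product. We build a timing game with states $r,u,u'$, $v_p$, and $(p,j)$ for $0\le j<p$. The initial state is $r$, and the only environment state is $u$. The transitions are
$$r\to u,\qquad u\to u',\qquad u\to v_p,\qquad u'\to u,\qquad u'\to r,$$
$$v_p\to r,\qquad v_p\to(p,j),\qquad (p,j)\to(p,(j-1)\bmod p),\qquad (p,0)\to r.$$
Put $L=2\Pi+3$ and $\mathit{cap}=L+1$.

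From $v_p$, the controller can reach $r$ in exactly $\ell$ steps for every $\ell\ge1$. For $\ell\ge2$ it must do so by entering $(p,j)$ with $j\equiv\ell-2\pmod p$. By induction, from $u$ it can force any positive even number of steps. By Lemma 12, the value is $1+1/L$.

Take an optimal counting controller. Consider the finite graph of reachable pairs of a state and a memory element, and choose a bottom strongly connected component. All runs are $\mathit{cap}$-bounded, so this component contains a pair with state $r$. Every segment admitted from this pair lies on a cycle of the graph, which the environment can repeat forever. No segment is longer than $L$, so optimality forces each of these segments to have length exactly $L$.

Start from this pair, and let $0\le t<\Pi$. Let the environment move to $u'$ exactly $t$ times and then to $v_p$. Each time, the controller must return from $u'$ to $u$. In $v_p$ it has $2\Pi+1-2t\ge3$ steps left, so it must choose $j\equiv-1-2t\pmod p$. By the Chinese remainder theorem, its answers for all $p$ determine $t$.

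Let $z$ be the basic memory element and $d$ the counter after the last visit to $u$. Only one update occurs before the answer, so the answers are determined by $z$ and $\min\{d,2\}$. Hence there are at least $\Pi/3$ basic memory elements.

The game has $n=\Theta(k^2\log k)$ states, and $\log\Pi=\Theta(k\log k)=\Theta(\sqrt{n\log n})$. ∎

## 4 Future work

Against an adversary, a clock can replace the fuel gauge, and this gives both a polynomial-space algorithm and small optimal controllers.

Our proofs cover Büchi objectives. In games, general $\omega$-regular properties call for parity objectives, which would need a nested form of our certificates. A random environment raises a different question. A controller that minimizes the *expected* mean cost may profit from noticing that it has been lucky, and it would be interesting to bound how much it loses without a gauge.

# Technical Appendix

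## A Payoffs Unrelated to the Consumption

Suppose that the controller minimizes the mean of a second integer label, the *payoff*, while $c$ only drains the battery. In both constructions below, $R=\{r\}$ and $F=S$. A transition of cost $a$ has payoff $\mathit{cap}-a$ if it leaves $r$, and $-a$ otherwise. So a finite segment $\eta$ has payoff $\mathit{cap}-c(\eta)$.

*A gauge becomes necessary.* Let $\mathit{cap}=1$. From $r$, the environment chooses one of two paths of length $2$ to a state $v$, with costs $0$ and $1$. From $v$, the controller chooses one of two such paths back to $r$. Choosing the complementary cost gives mean payoff $0$. A gauge-free controller has the same memory in $v$ after both paths. To be safe it must choose cost $0$, and the environment then obtains mean payoff $1/4$.

*The threshold problem becomes EXPTIME-hard.* As in [18], we reduce from countdown games, which are EXPTIME-complete [17]. Such a game is played on a graph with positive binary weights, from a configuration $(v_0,n_0)$. In $(v,n)$, the first player picks a weight $d\le n$ of an edge leaving $v$. The second player picks an edge of that weight, say to $v'$, and the play continues from $(v',n-d)$. The first player wins if the number reaches $0$.

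Put $\mathit{cap}=n_0$. The controller moves from $v$ to an environment state $(v,d)$ at cost $d$, and the environment chooses $v'$ at cost $0$. Add zero-cost transitions $r\to v_0$ and $v\to r$ for all $v$. Safe segments have non-negative payoff and length at most $2n_0+2$.

If the first player wins, the controller gives every segment payoff $0$. Otherwise, the environment gives every safe segment payoff at least $1$. So mean payoff $0$ is achievable iff the first player wins.

## B Proofs of Section 3

### B.1 A Proof of Lemma 9

In the unfolding, the value of a run does not depend on any finite prefix. So a controller witnessing that a vertex belongs to $Z$ never lets the play leave $Z$. Thus $Z$ induces a subgame that keeps all moves of the environment, and the witnesses are strategies in this subgame. They win the Büchi objective, so Fact 4(a) gives $\beta$.

Apply Fact 4(b) to the subgame with weights $w$. From the second set, the environment would force a mean cost above $\lambda$. So this set is empty, and we obtain $\tau$.

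Now let $Z$ be defined by finite-memory controllers. Call a cycle *good* if it has negative weight, or has weight $0$ and visits $F$. Give each edge $e$ the new weight $N^2w(e)+1$, reduced by $N$ if $e$ enters an accepting vertex. A simple cycle has at most $N$ edges, so its new weight is at most $0$ iff it is good.

Apply Fact 4(b) to the new weights, and suppose that the second set is non-empty. From one of its vertices, play the environment's memoryless strategy against a finite-memory witness. The run is ultimately periodic, and its period visits $F$ and has $w\le0$. The period decomposes into simple cycles, none of which is good. They all have $w\ge0$, hence they all have $w=0$, and so none of them visits $F$. This is a contradiction.

The controller therefore has a memoryless strategy $\tau$ all of whose simple cycles are good. Every cycle composed of good simple cycles is good. ∎

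### B.2 A Proof of Lemma 13

Take a deterministic polynomial-space Turing machine whose accepting state is absorbing, together with an input. Encode configurations by $\ell$ bits, one of which indicates acceptance, and store each bit together with its complement. By De Morgan's laws, the successor configuration is computed by a polynomial-size circuit of binary AND and OR gates.

Pad this circuit into $d\ge2$ layers, each reading only the previous one, and identify its outputs with its inputs. Put the initial configuration on this common layer and $0$ on all other gates. Update all gates synchronously. After $dt$ updates, the common layer holds the $t$-th configuration. So the machine accepts iff the acceptance bit is $1$ at time $T=d\cdot2^\ell$.

Finally, replace each gate by a left and a right copy with the same initial value. For either copy $i$ of an AND gate, let $U_i$ consist of the left copy of its first input, and $V_i$ of the right copy of its second input. For either copy $i$ of an OR gate, let $U_i$ consist of the left copies of both inputs, and $V_i$ of their right copies.

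Both copies always carry the value of the original gate. The sets $U_i$ contain only left copies, the sets $V_i$ contain only right copies, and no gate reads its own layer. So this is a network, and we let $y_1$ be a copy of the acceptance bit. ∎
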